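# A Free Choice net with no throughput and how much independence it takes to have one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaujal, Haar and Mairesse proved that a live and bounded Free Choice net with equitable routings and integrable firing times has asymptotic throughputs, provided its input sequences are i.i.d. and mutually independent. We show that mutual independence cannot be weakened to joint stationarity and mixing, even if every sequence remains i.i.d. The example is a closed Jackson network with two stations, two customers and any non-degenerate service law of finite mean. Almost surely, it has no throughput. Independence in time, on the other hand, can be dropped: throughputs exist almost surely when different clusters have independent stationary inputs, with ergodic equitable routings and integrable firing times. Further examples show that the limit may then be random, and that convergence in $L_1$ may fail.

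## 1. Introduction

This paper has three parts. All of them concern the first order limit theorem of Gaujal, Haar and Mairesse [10, Theorem 5.1]. It says that, in a live and bounded *Free Choice net (FCN)* with equitable routings and integrable firing times, every transition fires at a constant asymptotic rate. Two kinds of independence are assumed. Each routing or firing time sequence is i.i.d., and different sequences are mutually independent. We ask which of the two can be replaced by stationarity.

The first part shows that mutual independence cannot. We take a closed Jackson network with two stations and two customers. Each routing sequence consists of fair coin tosses. Each service sequence is i.i.d. with a prescribed non-degenerate law of finite mean, for instance the exponential law. We couple the four sequences so that together they form a factor of an i.i.d. process, hence a stationary and mixing process. Yet, almost surely, no transition has a throughput (Theorem 3.1).

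The second part shows that independence in time is not needed for existence. Suppose that the clusters of a live and bounded FCN are driven by independent stationary sequences, with ergodic equitable routings and integrable firing times. Then all throughputs exist almost surely (Theorem 4.1). No mixing condition is required, and nothing is assumed about the time it takes to block the net. The example of the first part satisfies every hypothesis of this theorem except the independence of its two stations.

The third part shows that the remaining conclusions of [10, Theorem 5.1] are lost in this setting. The limit may be uniformly distributed on an interval. Convergence in $L_1$ may fail, even with constant firing times and mixing routings.

The question of stationary inputs is raised in [10, Sections 1 and 5.4]. For T-nets there is a theory under joint stationarity [2]. With routing, different sequences are read at different and random speeds, and the usual remedy is to regroup the inputs and assume that the groups are stationary. This is the approach of [3] for open Jackson networks; see [4] for Single-Input FCNs. In [10, Section 5.4], the inputs are grouped by cycles between blocking markings, the cycles are assumed stationary and ergodic, and the blocking time is assumed integrable. Our hypotheses bear on the input sequences themselves.

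The closest earlier work is that of Baccelli, Foss and Mairesse [5], who give laws of large numbers for Jackson networks with stationary ergodic inputs, together with examples of unexpected behaviour. We claim no novelty for the mere fact that such inputs can produce a random limit. To our knowledge, Theorems 3.1 and 4.1 are new.

Theorem 3.1 is also related to the divergence of double ergodic averages for non-commuting transformations [1, 9, 11]. There, the two transformations can be chosen freely. Here they must be first return maps of a single mixing system, each with i.i.d. return times.

## 2. Preliminaries on Stochastic Free Choice Nets

### 2.1. Basic definitions

We use the standard terminology of [8, 10]. Let $\mathcal N=(\mathcal P,\mathcal T,\mathcal F,M_0)$ be a connected, live and bounded Petri net with incidence matrix $N$. Such a net is strongly connected [8, Theorem 2.25].

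We take *Free Choice* in the extended sense of [8]: two transitions that share an input place have the same input places. A *cluster* consists of the input places of a transition and all their output transitions. The set of clusters is $\mathcal C$. The transitions of a cluster are enabled simultaneously, so we may speak of an enabled cluster.

Each cluster $c$ has a *driving sequence* $\omega_c(n)=(u_c(n),s_c(n))$. The $n$-th firing of $c$ is a firing of the transition $u_c(n)$, and it lasts $s_c(n)\ge0$. A firing sequence is *compatible* if it follows the routings $u_c$. Its *count vector*, in $\mathbb N^{\mathcal C}$, gives the number of firings of each cluster. Stationary sequences are indexed by $\mathbb Z$, although the net reads only the terms with $n\ge1$.

The evolution is as soon as possible. The $n$-th firing of $c$ starts at the first instant $S_c(n)$ at which every place of $c$ has received $n$ tokens, the initial tokens being received at time $0$. It delivers its output tokens at time $S_c(n)+s_c(n)$. Firings may overlap.

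This evolution is generated by repeatedly starting a firing whose tokens are available earliest. The firings are thereby listed, by non-decreasing starting dates, as an infinite compatible firing sequence. We call it the *chronological sequence*. Each starting date is determined by the initial tokens and the tokens produced by the firings listed before it.

Let $X_a(n)$ be the instant of the $n$-th completion of a firing of transition $a$. We say that $a$ *has a throughput* if $X_a(n)/n$ has a limit. The throughput is the inverse of that limit.

The model of [10] is a special case. There, routings are attached to places and firing times $\sigma_a(k)$ to transitions. One sets $s_c(n)=\sigma_a(k)$ when $u_c(n)$ is the $k$-th occurrence of $a$. If the routings and the $\sigma_a$ are stationary and mutually independent, then so are the $\omega_c$. Indeed, given the routings, shifting one of the $\sigma_a$ does not change their joint law.

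### 2.2. Additional background

Besides the theorems of Birkhoff, Kingman and Perron–Frobenius, we use the following three results.

**Theorem 2.1** ([10, Corollary 3.1 and Section 6.1]; see also [15]). *For every cluster $b$ of a live and bounded FCN, there is exactly one reachable marking $M_b$ at which $b$ is the only enabled cluster.*

A measure-preserving system is *Bernoulli* if it is isomorphic to the shift of an i.i.d. process. It is *weakly mixing* if it is ergodic and has no eigenvalue other than $1$. A *factor* of a process is a measurable function of it that commutes with the shift. Factors of i.i.d. processes are mixing.

An *extension* of a system $(X,\theta)$ by a compact metrizable abelian group $G$ is a map $(x,g)\mapsto(\theta x,g+\varphi(x))$, with Haar measure on $G$. If the base is ergodic and $G$ is finite, the extension has finitely many ergodic components. Each is isomorphic to an extension of the base by a subgroup of $G$.

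**Theorem 2.2** (Rudolph [14]). *A weakly mixing compact group extension of a Bernoulli system is Bernoulli.*

**Theorem 2.3** (McDiarmid [13]). *Let $f$ be a function of $n$ independent random variables, and suppose that changing one variable changes $f$ by at most $C$. Then $P\{|f-Ef|>t\}\le2\exp(-2t^2/(nC^2))$.*

## 3. A Net with No Throughput

### 3.1. Statement of the main result

Let $\mathcal J$ be the closed network with two single-server stations, each holding one customer initially. The $n$-th service at station 1 lasts $\sigma_n$. The customer then *moves* to the other station if $r_n=1$, and *stays* if $r_n=0$. Station 2 is driven in the same way by $\sigma'_n$ and $r'_n$.

As a Petri net, $\mathcal J$ has places $q_i$ (queue) and $e_i$ (idle server), each with one token, and transitions
$$\mathrm{stay}_i:\ q_i+e_i\to q_i+e_i,\qquad \mathrm{move}_i:\ q_i+e_i\to q_{3-i}+e_i\qquad(i=1,2).$$
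It is a live and bounded FCN whose clusters are the two stations. It becomes Free Choice in the narrower sense of [10] if each station is written as a service transition followed by an instantaneous choice.

**Theorem 3.1.** *Let $\mu$ be a probability law on $\mathbb R_+$ that has a finite mean and is not a point mass. There is a stationary process $(r_n,r'_n,\sigma_n,\sigma'_n)_{n\in\mathbb Z}$ with the following properties.*

1. *Each of $r$ and $r'$ is a sequence of i.i.d. fair bits. Each of $\sigma$ and $\sigma'$ is i.i.d. with law $\mu$.*
2. *The joint process is a factor of an i.i.d. process.*
3. *Almost surely, no transition of $\mathcal J$ has a throughput.*

No smaller closed Jackson network would do. With one customer or one station, the elapsed time is the sum of the service times performed. Convergence then follows from the law of large numbers and Lemma 4.1 below, whose proof does not use independence.

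The randomness can also be confined to the routings. Take $\mu$ uniform on $\{1,2\}$, and implement each service as a choice between two transitions. The resulting net has constant firing times, four routing sequences of fair coin tosses, and no throughput.

The idea of the proof is as follows. Each station carries a hidden sign, which tells how its service times are correlated with its routing. The speed of the network depends on how often the two signs agree. Both stations read their signs from the same deterministic pattern, starting from random positions. We couple the routings so that these two positions always form an exceptional pair, for which the frequency of agreement oscillates.

### 3.2. Runs and modes

Set $n_0=0$, and let $n_1<n_2<\cdots$ be the positive indices with $r_n=1$. For $k\ge0$, the *$k$-th run* of station 1 consists of the services $n_k<n\le n_{k+1}$. Let $G_k$ be their number and $T_k$ their total duration. Primes refer to station 2.

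Let $E_k$ be the instant of the $k$-th move out of station 1, with $E_0=0$. The station begins run $k$ once it has sent $k$ customers and received $k$. It then works without interruption until the run ends. Hence $E_{k+1}=\max(E_k,E'_k)+T_k$, and symmetrically for $E'$. It follows that
$$Y_n:=\max(E_n,E'_n)=\sum_{k<n}\max(T_k,T'_k),\qquad Y_{n-1}\le E_n,E'_n\le Y_n.\tag{1}$$
If $r$ and $r'$ are sequences of i.i.d. fair bits, each transition fires $n+o(n)$ times during the first $n$ runs of its station. So, almost surely, if some transition has a throughput then $Y_n/n$ has a limit.

We now describe the service times. Suppose that $(r_n,\zeta_n)$ is a stationary process such that:

- $\zeta_n\in\{\pm1\}$, and $\zeta_n=\zeta_{n-1}$ whenever $r_n=0$;
- $r_n$ is a fair bit independent of $(r_j,\zeta_j)_{j<n}$.

Put $\tilde r_n=r_n$ if $\zeta_{n-1}=1$, and $\tilde r_n=1-r_n$ otherwise. The $\tilde r_n$ are again i.i.d. fair bits. Let $q_\mu$ be the quantile function of $\mu$, and let the $U_n$ be i.i.d. uniform on $(0,1)$ and independent of everything else. Then
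$$\sigma_n=q_\mu\big((\tilde r_n+U_n)/2\big)\tag{2}$$
defines an i.i.d. sequence with law $\mu$. All services of run $k$ use the same sign $\varepsilon_k=\zeta_{n_k}$, which we call the *mode* of the run.

Let $\mu_0$ and $\mu_1$ be the laws of $\sigma_n$ given $\tilde r_n=0$ and $\tilde r_n=1$. They differ, since $\mu$ is not a point mass. Throughout, *geometric* refers to the law $P\{G=j\}=2^{-j}$, $j\ge1$. Let $H_\pm$ be the distribution function of the duration of a run of geometric length in mode $\pm1$. These two laws have finite means, and their Laplace transforms are
$$\frac{\hat\mu_1}{2-\hat\mu_0}\qquad\text{and}\qquad\frac{\hat\mu_0}{2-\hat\mu_1}.$$
The difference has numerator $(\hat\mu_1-\hat\mu_0)(2-\hat\mu_0-\hat\mu_1)$, so $H_+\ne H_-$.

The expected maximum of two independent runs in modes $\varepsilon,\varepsilon'$ is therefore
$$\Gamma(\varepsilon,\varepsilon')=\int_0^\infty(1-H_\varepsilon H_{\varepsilon'})\,dt=\alpha+\beta(\varepsilon+\varepsilon')-\kappa\,\varepsilon\varepsilon',\tag{3}$$
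where $\alpha$ and $\beta$ are constants and $\kappa=\frac14\int_0^\infty(H_+-H_-)^2dt>0$.

### 3.3. A hierarchy of signs

Set $Q_0=1$. For $l\ge1$, choose successively:

- an odd integer $m_l\ge2^{l+4}Q_{l-1}$;
- $a_{l,i}=(2m_l)^iQ_{l-1}$ for $1\le i\le m_l$, and $A_l=a_{l,m_l}$;
- $L_l=2m_l^2A_l^2$;
- an odd multiple $B_l$ of $Q_{l-1}$ with $B_l\ge8m_lL_l$;
- $Q_l=m_lB_l$.

Every $Q_l$ is odd and divides $Q_{l+1}$. Let $\mathbb K$ be the inverse limit of the groups $\mathbb Z/Q_l\mathbb Z$, with its Haar probability. It contains $\mathbb Z$. For $x\in\mathbb K$, let $[x]_l\in\{0,\dots,Q_l-1\}$ be its residue modulo $Q_l$.

We say that $x$ is in *region $i$ of level $l$* if $(i-1)B_l\le[x]_l<iB_l$. In that case we set
$$z_l(x)=(-1)^{\lfloor[x]_l/a_{l,i}\rfloor}.$$
We write $Z_l=z_1\cdots z_l$. These products of periodic signs are in the spirit of the generalized Morse sequences of Keane [12].

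Call $x$ *$l$-good* if $[x]_l$ is at distance more than $2L_l$ from both ends of its region, and $z_l(x+k)=z_l(x)$ for all integers $|k|\le2Q_{l-1}$.

A translation by $a_{l,i}$ reverses $z_l$ inside region $i$. The second part of the next lemma says that it has almost no effect elsewhere.

**Lemma 3.1.**

1. *The points that are not $l$-good have measure at most $5/m_l$.*
2. *Let $\delta=e\pm a_{l,i}$, where $e$ is an integer with $|e|\le Q_{l-1}$. Then $\{x:z_l(x+\delta)\ne z_l(x)\}$ has measure at most $4/m_l$.*

*Proof.* 1. The points too close to an end have measure at most $6L_l/B_l\le1/m_l$. Region $i$ contains at most $2B_l/a_{l,i}\le B_l/(m_lQ_{l-1})$ multiples of $a_{l,i}$. Each of them spoils at most $4Q_{l-1}$ further residues.

2. Discard region $i$, and the points that leave their region when $\delta$ is added. This removes a measure at most $2/m_l$. Consider a region $j\ne i$. If $j<i$, then $a_{l,i}$ is an even multiple of $a_{l,j}$, so $\delta$ may be replaced by $e$, and $|e|\le a_{l,j}/m_l$. If $j>i$, then $|\delta|\le2a_{l,i}\le a_{l,j}/m_l$. In both cases the sign changes for at most $a_{l,j}/m_l$ residues out of any $a_{l,j}$ consecutive ones. This is a fraction at most $2/m_l$ of the region. ∎

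### 3.4. Coupling the two routings

Let $\mathbb W$ be the law of the stationary walk $y=(y_n)_{n\in\mathbb Z}$ on $\mathbb K$ defined as follows. The point $y_0$ has the Haar law, and the increments $r_n=y_n-y_{n-1}$ are i.i.d. fair bits independent of $y_0$.

The *holding time* at $x\in y_0+\mathbb Z$ is the number of $n$ with $y_n=x$. Given $y_0$, the holding times are independent, and they are geometric except at $y_0$.

An *$l$-block* of $y$ is a maximal time interval $[s,t]$ during which $y$ stays in one region of level $l$, say region $i$. Its *word* is $w=r_{s+1}\cdots r_t$. This word contains $B_l-1$ ones, so $|w|>2L_l$. The block is *active* if there is $j\le L_l$ such that
$$\Big|\sum_{h=1}^{j}\big(w_h-w_{|w|+1-h}\big)\Big|=a_{l,i}.\tag{4}$$
In an active block, take the least such $j$ and exchange $w_h$ with $w_{|w|+1-h}$ for all $h\le j$. Do this in every active block, keeping the values of $y$ at the endpoints of all blocks. Call the resulting path $\Psi_ly$.

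The map $\Psi_l$ commutes with the shift and preserves the $l$-blocks. In a block of region $i$, the difference $(\Psi_ly)_n-y_n$ is an integer of modulus at most $a_{l,i}$. If the block is active, this difference is constant for $s+L_l\le n\le t-L_l$, and equal to $\pm a_{l,i}$. We call this constant the *displacement* of the block.

**Lemma 3.2.** *The map $\Psi_l$ preserves $\mathbb W$. Moreover, condition on a value of $y_0$ at distance more than $L_l$ from both ends of its region of level $l$. Then, with probability at least $1-2/m_l$, the $l$-block containing time $0$ and the next $m_l$ blocks are all active.*

*Proof.* The exchange changes the signs of the sums in (4) up to the index $j$. It is therefore an involution on the words with a given length and a given number of ones. Given the blocks and the values of $y$ at their endpoints, the words are independent and uniform on such sets. This proves the first claim.

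The first $L_l$ letters of a word are determined by the holding times at the first $L_l$ points visited in the block. The last $L_l$ letters, read backwards, are determined in the same way by the holding times at the last $L_l$ points. These two sets of points are disjoint and avoid $y_0$. So the $2L_l$ letters are independent fair bits.

The sums in (4) thus form a symmetric random walk with steps in $\{-1,0,1\}$ and variance $1/2$. Its mean hitting time of $\pm a_{l,i}$ is $2a_{l,i}^2$. By Markov's inequality, each block is inactive with probability at most $2A_l^2/L_l=1/m_l^2$. ∎

Let $y$ have law $\mathbb W$, and define
$$y^0=y,\qquad y^l=\Psi_ly^{l-1},\qquad v=y_0,\qquad\Delta_l=y^l_0-v.$$
Every $y^l$ has law $\mathbb W$, and $\Delta_l$ is an integer with $|\Delta_l|\le A_1+\dots+A_l\le Q_l$.

Let $\mathcal E_l$ be the event that $v$ is $l$-good and that, for the path $y^{l-1}$, the $l$-block containing time $0$ and the next $m_l$ blocks are active. If $v$ is $l$-good, then $y^{l-1}_0$ lies in the same region as $v$, at distance more than $2L_l-Q_{l-1}\ge L_l$ from its ends. Lemmas 3.1 and 3.2 give $P(\mathcal E_l^c)\le7/m_l$, and the sum of these bounds is less than $1$. Therefore $\mathcal E_l$ holds almost surely for all large $l$, and $\mathcal E=\bigcap_l\mathcal E_l$ has positive probability.

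On $\mathcal E_l$ we have
$$\Delta_l=\Delta_{l-1}\pm a_{l,i},\qquad\text{where $i$ is the region of $v$ at level $l$.}\tag{5}$$
Since $Q_{l-1}$ divides $a_{l,i}$, the points $y^l_0$ converge in $\mathbb K$ almost surely. By stationarity, so do the points $y^l_n$ for every $n$. The limit path $y'$ has law $\mathbb W$ and is a factor of $y$. With $v'=y'_0$, we have $v'\equiv v+\Delta_l\pmod{Q_l}$ for all large $l$.

The routings $r$ and $r'$ are the increments of $y$ and $y'$. To define the modes, set
$$\chi(x)=\prod_{l\ge1}z_l(x)z_l(x+1).$$
By Lemma 3.1, for almost every $x$, all but finitely many factors equal $1$. Take independent fair signs $\zeta_0,\zeta'_0$, independent of $y$, and extend them to all $n\in\mathbb Z$ by
$$\zeta_n=\zeta_{n-1}\,\chi(y_{n-1})^{r_n},\qquad\zeta'_n=\zeta'_{n-1}\,\chi(y'_{n-1})^{r'_n}.$$

The process $\Xi=(y,\zeta,\zeta')$ is stationary, being an extension of $y$ by the group $\{\pm1\}^2$. Both $(r,\zeta)$ and $(r',\zeta')$ satisfy the conditions of Section 3.2. Define $\sigma$ and $\sigma'$ by (2), using independent sequences $U$ and $U'$. Property 1 of Theorem 3.1 then holds.

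### 3.5. Oscillation of the speed

Both $v$ and $v'$ have the Haar law, so almost surely they are $j$-good for all large $j$. Hence, for large $l$ and $0\le k<Q_l$,
$$\varepsilon_k=\zeta_0Z_l(v)Z_l(v+k),\qquad\varepsilon'_k=\zeta'_0Z_l(v')Z_l(v'+k).\tag{6}$$

**Lemma 3.3.** *There is a random variable $\rho$, almost surely nonzero, such that almost surely*
$$\frac1{Q_l}\sum_{k<Q_l}\varepsilon_k\varepsilon'_k=(-1)^l\rho+o(1).$$

*Proof.* By (6), the left side equals $\zeta_0\zeta'_0Z_l(v)Z_l(v')\rho_l$ for large $l$, where
$$\rho_l=\int_{\mathbb K}Z_l(x)Z_l(x+v'-v)\,dx.$$
This is an average of $Q_l$ signs, and $Q_l$ is odd. Thus $|\rho_l|\ge1/Q_l$.

By (5) and Lemma 3.1, we have $|\rho_l-\rho_{l-1}|\le8/m_l$ for large $l$. Since $\sum_{j>l}8/m_j\le1/(2Q_l)$, the sequence $\rho_l$ converges to a nonzero limit.

Finally, let $l$ be large and let $i$ be the region of $v$ at level $l$. As $v$ is $l$-good,
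$$z_l(v')=z_l(v+\Delta_{l-1}\pm a_{l,i})=-z_l(v+\Delta_{l-1})=-z_l(v).$$
So the signs $Z_l(v)Z_l(v')$ eventually alternate. ∎

The two routings are strongly dependent. Nevertheless, runs with the same number behave on average as if they were independent.

**Lemma 3.4.** *Almost surely,*
$$\frac1{Q_l}\sum_{k<Q_l}\Big(\max(T_k,T'_k)-\Gamma(\varepsilon_k,\varepsilon'_k)\Big)\longrightarrow0.$$

*Proof.* The proof has three steps.

*Step 1: reduction to run lengths.* Given $(v,\zeta_0)$, the $T_k$ are independent with distribution functions $H_{\varepsilon_k}$. The strong law, applied to each mode, gives
$$\limsup_n\frac1n\sum_{k<n}(T_k-R)^+\le\int_R^\infty(2-H_+-H_-)\,dt.$$
The same holds for $T'$, and the right side tends to $0$ as $R\to\infty$. It is thus enough to prove the lemma with the maximum truncated at a fixed integer $R\ge1$, and with $\Gamma$ replaced by the corresponding expectation $\Gamma_R$.

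Given $\Xi$, the truncated maxima are independent and bounded. By the strong law, we may replace them by their conditional means, which have the form $\varphi(\varepsilon_k,\varepsilon'_k,G_k,G'_k)$ with $0\le\varphi\le R$. Put $\psi=\varphi-\Gamma_R$. For fixed signs, $\psi$ has mean zero when its last two arguments are independent geometric variables. It remains to show that
$$\sum_{k<Q_l}\psi(\varepsilon_k,\varepsilon'_k,G_k,G'_k)=o(Q_l).\tag{7}$$

*Step 2: locating the runs of station 2.* Let $g^j(k)$ be the holding time of $y^j$ at $v+k$. Then $G_k=g^0(k)$ for $k\ge1$. Take $l$ so large that $\mathcal E_j$ holds for all $j\ge l$.

For $j>l$, after its first $Q_l$ moves at positive times, the path $y^{j-1}$ is still at distance more than $2L_j-2Q_{j-1}\ge L_j$ from the ends of its region of level $j$. So $\Psi_j$ does not change its increments between time $1$ and the $Q_l$-th move. Therefore
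$$G'_k=g^l(k+\Delta_l)\qquad(1\le k<Q_l).$$

The points $v+\Delta_l+k$, $0\le k<Q_l$, are visited during the blocks named in $\mathcal E_l$. Let $i$ be the region of $v$ at level $l$. Discard the $k$ for which this point is in region $i$, or within $2L_l$ of an end of its region. At most $B_l+6m_lL_l\le2B_l$ indices are discarded.

The remaining indices form $m_l-1$ intervals of length at most $B_l$, all to the right of $2L_l$. Each such interval $I$ corresponds to an active block, with displacement $d=\pm a_{l,j}$ for some $j\ne i$. For $k\in I$, the points $v+\Delta_l+k$ and $v+\Delta_l+k-d$ are both at distance more than $L_l$ from the ends of the region. Hence
$$G'_k=g^{l-1}(k+s)\quad(k\in I),\qquad s=\Delta_l-d=\Delta_{l-1}\pm a_{l,i}\pm a_{l,j}.$$
Because $j\ne i$, we have $Q_{l-1}\le|s|\le L_l$. In particular, both $I$ and $I+s$ lie in $[Q_{l-1},\infty)$.

*Step 3: concentration.* Condition on $v$. Cut $\mathbb Z$ into *cells*, the intervals on which $[v+k]_{l-1}$ runs from $0$ to $Q_{l-1}-1$. A block of level $j<l$ visits points of a single cell. So the restriction of $g^{l-1}$ to a cell is a function of the restriction of $g^0$ to that cell, and different cells are independent.

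This function is a bijection that preserves the sum of the holding times. In a cell not containing $0$, the probability of a vector of holding times depends only on its sum. Hence $g^{l-1}(k)$ is geometric in every such cell.

Now fix deterministic signs $\bar\varepsilon_k,\bar\varepsilon'_k$, and a deterministic pair $(I,s)$ satisfying the bounds of Step 2. Since $k$ and $k+s$ lie in different cells, neither of which contains $0$, the sum
$$\sum_{k\in I}\psi\big(\bar\varepsilon_k,\bar\varepsilon'_k,g^0(k),g^{l-1}(k+s)\big)$$
has mean zero. It depends on at most $6B_l/Q_{l-1}$ cells, and changing one cell changes it by at most $2RQ_{l-1}$. We apply Theorem 2.3 and use $B_l\ge Q_{l-1}^2$. The modulus of the sum exceeds $B_l/l$ with probability at most
$$2\exp\Big(-\frac{\sqrt{B_l}}{12R^2l^2}\Big).$$

There are at most $Q_l^2$ choices of $I$ and $2Q_l$ choices of $s$. There are at most $2Q_l$ sign sequences of the form (6) for each station. This makes at most $8Q_l^5\le8B_l^{10}$ choices in all. Since $B_l\ge2^l$, the union bound is summable in $l$.

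By the Borel–Cantelli lemma, for large $l$ none of these sums exceeds $B_l/l$ in modulus. The sum in (7) is then at most $Q_l/l+2RB_l=o(Q_l)$ in modulus. ∎

The sequence $(v+k,\varepsilon_k)_k$ is stationary, since $(x,\varepsilon)\mapsto(x+1,\varepsilon\chi(x))$ preserves the uniform law on $\mathbb K\times\{\pm1\}$. So the averages of the $\varepsilon_k$ converge almost surely, and likewise those of the $\varepsilon'_k$. Combining (1), (3) and Lemmas 3.3 and 3.4, we obtain a finite random variable $\bar\alpha$ such that
$$\frac{Y_{Q_l}}{Q_l}=\bar\alpha-(-1)^l\kappa\rho+o(1)\qquad\text{almost surely.}$$
As $\kappa\rho\ne0$, property 3 of Theorem 3.1 holds.

### 3.6. End of the proof

It remains to obtain property 2. The walk $y$ is ergodic, because each of its reductions modulo $Q_l$ is an irreducible Markov chain. Hence $\Xi$ has finitely many ergodic components. Fix one of them. It is an invariant event $\mathcal I$ of positive probability, and $y$ still has law $\mathbb W$ given $\mathcal I$.

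**Lemma 3.5.** *Given $\mathcal I$, the process $\Xi$ is Bernoulli.*

*Proof.* We first prove weak mixing. Let $\theta$ be the shift. Suppose that $f\circ\theta=\eta f$, with $|f|=1$ on $\mathcal I$ and $f=0$ elsewhere.

The process $\Xi$ is determined by $(y,\zeta_0,\zeta'_0)$. Let $\iota$ insert a zero increment into $y$ just after time $0$, leaving $y_0,\zeta_0,\zeta'_0$ unchanged. The law of $\iota\Xi$ is that of $\Xi$ conditioned on $r_1=0$, so its density is at most $2$.

On $\mathcal E$, at every level $l$, the inserted letter is not among the first or last $L_l$ letters of its block. The insertion therefore commutes with each $\Psi_l$ in turn, and so with the passage from $y$ to $y'$. Thus, on $\mathcal E$,
$$(\iota\Xi)_n=\Xi_n\quad(n\le0),\qquad(\iota\Xi)_{n+1}=\Xi_n\quad(n\ge0).$$

Approximate $f$ within $\delta$ in $L_1$ by a function of finitely many coordinates of $\Xi$. For large $n$, on $\mathcal E$, this function takes the same value at $\theta^{-n}\iota\Xi$ and $\theta^{-n}\Xi$. It also takes the same value at $\theta^{n+1}\iota\Xi$ and $\theta^n\Xi$. Hence
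$$E\big[\mathbf 1_{\mathcal E}|f(\iota\Xi)-f(\Xi)|\big]\le3\delta,\qquad E\big[\mathbf 1_{\mathcal E}|\eta f(\iota\Xi)-f(\Xi)|\big]\le3\delta.$$
Letting $\delta\to0$ gives $(\eta-1)f=0$ almost surely on $\mathcal E$. The event $\mathcal E$ depends only on $y$, so $P(\mathcal E\cap\mathcal I)>0$. Therefore $\eta=1$.

So $\Xi$ is weakly mixing given $\mathcal I$, and so is its factor $y$. Now $y$ is an extension of the i.i.d. process $r$ by $\mathbb K$, and the component $\mathcal I$ is an extension of $y$ by a finite group. Apply Theorem 2.2 twice. ∎

*Proof of Theorem 3.1.* Condition the whole construction on $\mathcal I$. The sequences $U,U'$ remain i.i.d. and independent of $\Xi$, so Lemma 3.5 gives property 2. Property 3 is an almost sure statement and survives the conditioning. Each of the four sequences now has a stationary law that is absolutely continuous with respect to its former i.i.d. law. The latter is ergodic, so the two laws coincide, and property 1 survives too. ∎

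## 4. Throughputs in an FCN with Independent Clusters

### 4.1. Existence of the limits

**Theorem 4.1.** *Consider a live and bounded FCN whose driving sequences satisfy the following conditions.*

1. *The sequences $\omega_c$, $c\in\mathcal C$, are mutually independent, and each is stationary.*
2. *Each routing $u_c$ is ergodic, and it is equitable: $\pi_a=P\{u_c(1)=a\}>0$ for every transition $a$ of $c$.*
3. *$E\,s_c(1)<\infty$ for every $c$.*

*Then there are a positive vector $(\lambda_c)_{c\in\mathcal C}$, depending only on the net and on $\pi$, and an integrable random variable $\gamma\ge0$ such that, for every cluster $c$ and every transition $a$ of $c$,*
$$\lim_{n\to\infty}\frac{X_a(n)}n=\frac\gamma{\pi_a\lambda_c}\qquad\text{almost surely.}$$

The routing and the firing times of one cluster may depend on each other. In particular, the theorem covers closed irreducible single-server Jackson networks whose stations have independent stationary ergodic inputs and integrable service times.

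The difficulty is that the cycles between successive blockings need not be stationary. We show that they become so after a change of measure. Subadditivity is then used as in [3, 10].

We work on the space $\Omega$ of two-sided driving sequences. For $m\in\mathbb Z^{\mathcal C}$, let $\theta^m$ shift each $\omega_c$ by $m_c$. Every $\theta^m$ preserves $P$, and this is our only use of independence. One consequence will be needed twice: under a measurable map $\omega\mapsto\theta^{m(\omega)}\omega$, the preimage of a null set is null.

After discarding an invariant null set, each transition $a$ has frequency $\pi_a$ in both directions, and the forward averages of each $s_c$ converge to a finite limit $\bar s_c$. This limit is integrable and shift invariant. In particular $s_c(n)=o(n)$.

### 4.2. Counting firings

For $n\in\mathbb Z^{\mathcal C}$ and a transition $a$ of $c$, set
$$x_a(n)=\sum_{i=1}^{n_c}\mathbf 1_{\{u_c(i)=a\}},\qquad D_\omega(n)=Nx(n),$$
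where $\sum_{i=1}^j$ means $-\sum_{i=j+1}^0$ when $j<0$. A compatible firing sequence with count vector $n$ changes the marking by $D_\omega(n)$. Moreover,
$$D_\omega(m+n)=D_\omega(m)+D_{\theta^m\omega}(n).\tag{8}$$

Fix a cluster $b$. The next lemma adapts the Perron–Frobenius argument of [10, Section 5.3].

**Lemma 4.1.** *There is a positive vector $\lambda$ with $\lambda_b=1$, depending only on the net, $b$ and $\pi$, with the following property. If $n^j\in\mathbb Z^{\mathcal C}$, $|n^j|\to\infty$ and $D_\omega(n^j)$ stays bounded, then $|n^j_b|\to\infty$ and $n^j/n^j_b\to\lambda$.*

*Proof.* Define the matrix $\Pi$ by $(\Pi n)_a=\pi_an_c$ for $a$ in $c$. Then $D_\omega(n)=N\Pi n+o(|n|)$. So every limit point of $n^j/|n^j|$ lies in the kernel of $N\Pi$. Applied to the prefixes of the chronological sequence, this shows that the kernel contains a nonzero non-negative vector.

A vector $n$ of the kernel satisfies, for every place $p$ of every cluster $c$,
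$$n_c=\sum_{a\in{}^\bullet p}\pi_an_{[a]},$$
where $[a]$ is the cluster of $a$. Averaging over the places of $c$ shows that $n$ is fixed by a non-negative matrix. This matrix is irreducible, because the net is strongly connected. By the Perron–Frobenius theorem, the kernel is a line spanned by a positive vector $\lambda$. The limit points above can only be $\pm\lambda/|\lambda|$, and the claim follows. ∎

In particular, an infinite compatible firing sequence from a reachable marking fires every cluster infinitely often.

To *relax* a reachable marking, repeatedly fire the first enabled cluster other than $b$, in a fixed ordering of $\mathcal C$. This procedure stops, by the preceding remark. By liveness and Theorem 2.1, it stops at $M_b$.

A *cycle* starts from $M_b$, fires $b$ once, and relaxes. Let $\nu(\omega)$ be its count vector, and set
$$F\omega=\theta^{\nu(\omega)}\omega,\qquad\nu^k=\sum_{j<k}\nu\circ F^j.$$
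Then $\nu^k$ is the count vector of $k$ successive cycles. We have $\nu^k_b=k$ and $D_\omega(\nu^k)=0$, so $\nu^k/k\to\lambda$.

### 4.3. A stationary measure for the cycles

The next lemma is a mass transport argument. It is close to the finite-foil case in the classification of point-shifts by Baccelli and Haji-Mirsadeghi [6, Theorem 21]. Here the finiteness comes from Lemma 4.1. For a single walker with Markovian routings, related stationary laws are built from spanning trees in [7].

**Lemma 4.2.** *There is a measurable $h:\Omega\to[0,1]$ such that $F$ preserves the measure $h\,dP$, and $P$-almost every orbit of $F$ meets $\{h>0\}$.*

*Proof.* Let $K(\omega)$ be the number of $n\in\mathbb Z^{\mathcal C}$ with $n_b=0$ and $D_\omega(n)=0$. It is at least $1$, and it is finite by Lemma 4.1. So the measure $dP_0=K^{-1}dP$ is equivalent to $P$.

Split according to the value of $\nu^k$, and use the invariance of $P$ under each $\theta^m$. This shows that the image of $P_0$ by $F^k$ has density
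$$h_k(\omega)=\sum_{m\in\mathbb Z^{\mathcal C}}\frac{\mathbf 1_{\{\nu^k(\theta^{-m}\omega)=m\}}}{K(\theta^{-m}\omega)}$$
with respect to $P$. Let $J=\{m:m_b=k,\ D_\omega(-m)=0\}$. By (8), every $m$ that contributes to the sum lies in $J$. By (8) again, $K(\theta^{-m}\omega)=|J|$ for every $m\in J$. Therefore $h_k\le1$.

Let $h$ be a weak limit point in $L_2(P)$ of the averages $\frac1n\sum_{k<n}h_k$. Then $0\le h\le1$. For bounded measurable $g$ we have $\int(g\circ F)h_k\,dP=\int gh_{k+1}\,dP$. Averaging and passing to the limit shows that $F$ preserves $h\,dP$.

Let $O$ be the set of $\omega$ such that $h(F^k\omega)=0$ for all $k\ge0$. Since $F(O)\subset O$, we have $\int_Oh_k\,dP\ge P_0(O)$ for every $k$. Hence $0=\int_Oh\,dP\ge P_0(O)$. ∎

### 4.4. From cycles to dates

**Lemma 4.3.** *Let $m$ be the count vector of a compatible firing sequence from a reachable marking $M$ to $M'$. Let $S$ be the starting dates for $(M,\omega)$, and $S'$ those for $(M',\theta^m\omega)$. Let $\Lambda$ be the largest of the dates $S_c(i)+s_c(i)$ with $c\in\mathcal C$ and $1\le i\le m_c$, or $0$ if $m=0$. Then*
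$$S'_c(n)\le S_c(m_c+n)\le S'_c(n)+\Lambda,\qquad\Lambda\le\sum_c\sum_{i=1}^{m_c}s_c(i).$$

*Proof.* Given any family $S^*$ of non-negative dates, attach to each place $p$ a multiset of arrival times. It consists of $M(p)$ zeros and of the numbers $S^*_d(i)+s_d(i)$ with $u_d(i)\in{}^\bullet p$. Let $\Phi(S^*)_c(n)$ be the infimum of the $t$ such that every place of $c$ has at least $n$ arrivals in $[0,t]$. Define $\Phi'$ likewise for $(M',\theta^m\omega)$. Then $S=\Phi(S)$ and $S'=\Phi'(S')$.

We claim that $S^*\le\Phi(S^*)$ implies $S^*\le S$. Argue by induction along the chronological sequence. Keeping only the initial tokens and the arrivals from earlier firings can only increase $\Phi(S^*)_c(n)$. By the induction hypothesis, the result is at most $S_c(n)$. The same claim holds for $\Phi'$ and $S'$.

Call a token *old* if it belongs to $M$ or is produced by a firing counted in $m$. A place $p$ of $c$ receives exactly $m_c+M'(p)$ old tokens.

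For the lower bound, set $S^*_c(i)=0$ for $i\le m_c$ and $S^*_c(m_c+n)=S'_c(n)$. Moving all old arrivals to time $0$ gives $\Phi(S^*)_c(m_c+n)\ge\Phi'(S')_c(n)$. So $S^*\le\Phi(S^*)$, and $S^*\le S$.

For the upper bound, set instead $S^*_c(n)=(S_c(m_c+n)-\Lambda)^+$. Under $S$, old tokens arrive by time $\Lambda$. The other tokens arrive at most $\Lambda$ later than they do under $S^*$. Hence $S_c(m_c+n)\le\Lambda+\Phi'(S^*)_c(n)$. So $S^*\le\Phi'(S^*)$, and $S^*\le S'$.

Finally, each firing of the given sequence has started once all the preceding ones have ended. Induction along the sequence gives the bound on $\Lambda$. ∎

*Proof of Theorem 4.1.* Assume first that $M_0=M_b$. Let $V_k$ be the latest completion time of the firings counted in $\nu^k$. Let $W=\sum_c\sum_{i=1}^{\nu_c}s_c(i)$ be the work of the first cycle. Lemma 4.3 gives
$$V_j\circ F^k\le V_{k+j}\le V_k+V_j\circ F^k,\qquad0\le V_1\le W.\tag{9}$$

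For every $\omega$,
$$\frac1k\sum_{j<k}W\circ F^j=\frac1k\sum_c\sum_{i=1}^{\nu^k_c}s_c(i)\longrightarrow\bar w:=\sum_c\lambda_c\bar s_c.$$
Apply Birkhoff's theorem, for the measure $h\,dP$, to the truncations of $W$. Monotone convergence then gives $\int Wh\,dP\le E\bar w<\infty$.

By Kingman's theorem, $V_k/k$ converges on $\{h>0\}$ outside a $P$-null set. Almost every orbit of $F$ avoids that null set and, by Lemma 4.2, meets $\{h>0\}$. The two-sided bound in (9) then shows that $V_k/k$ converges $P$-almost surely. Its limit $\gamma$ satisfies $0\le\gamma\le\bar w$.

Fix a cluster $c$ and $0<\delta<1$. Put $k^+=\lceil(1+\delta)n/\lambda_c\rceil$ and $k^-=\lfloor(1-\delta)n/\lambda_c\rfloor$. For large $n$ we have $\nu^{k^+}_c\ge n$, so $S_c(n)\le V_{k^+}$.

Now consider the prefix of the chronological sequence that ends with the $n$-th firing of $c$. By Lemma 4.1, its count vector is $n\lambda/\lambda_c+o(n)$, which dominates $\nu^{k^-}$ for large $n$. So all firings counted in $\nu^{k^-}$ start by time $S_c(n)$, and the longest of them lasts $o(n)$. Hence $V_{k^-}\le S_c(n)+o(n)$. Letting $\delta\to0$, we obtain
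$$S_c(n)/n\longrightarrow\gamma/\lambda_c.\tag{10}$$

For a general $M_0$, let $m(\omega)$ be the count vector of its relaxation. Almost surely, (10) holds for $(M_b,\theta^{m(\omega)}\omega)$. Lemma 4.3 transfers it to $(M_0,\omega)$, with a limit $\gamma$ that is still at most $\bar w$.

Finally, the $n$-th start of transition $a$ is firing number $n/\pi_a+o(n)$ of its cluster. The date $X_a(n)$ exceeds this starting date by at most the longest of the first $n$ firing times of $a$, which is $o(n)$. The theorem follows from (10). ∎

## 5. Some Further Examples

In [10, Theorem 5.1] the limits are constants, and convergence also holds in $L_1$. Neither statement can be added to Theorem 4.1.

### 5.1. A limit with a continuous law

**Proposition 5.1.** *Let $\mu$ be as in Theorem 3.1. There are inputs for $\mathcal J$ that satisfy properties 1 and 2 of that theorem, with independent stations, such that $\lim X_a(n)/n$ is uniformly distributed on $[\alpha-\kappa,\alpha+\kappa]$ for every transition $a$.*

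*Proof.* Fix an irrational number $\vartheta$. Let $y$ be the stationary walk on $\mathbb R/\mathbb Z$ with increments $\vartheta r_n$, where the $r_n$ are i.i.d. fair bits and $y_0$ is uniform and independent of them. This walk is mixing, since $|1+e^{2\pi ij\vartheta}|<2$ for every integer $j\ne0$. It is therefore Bernoulli, by Theorem 2.2.

Let $z$ equal $1$ on $[0,1/2)$ and $-1$ elsewhere. Set $\zeta_n=z(y_n)$ and define $\sigma$ by (2). Drive station 2 by an independent copy.

Given $y_0$ and $y'_0$, all runs are independent, and their modes are $z(y_0+k\vartheta)$ and $z(y'_0+k\vartheta)$. By (1), (3), the strong law and equidistribution,
$$\frac{Y_n}n\longrightarrow\alpha-\kappa\int_0^1z(x)z(x+y'_0-y_0)\,dx=\alpha-\kappa\big(1-4\|y'_0-y_0\|\big).$$
Here $\|\cdot\|$ is the distance to the nearest integer, and $\|y'_0-y_0\|$ is uniform on $[0,1/2]$. Each transition fires $n+o(n)$ times in $n$ runs, so $X_a(n)/n$ has the same limit. ∎

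Thus the same network, with the same four i.i.d. marginals, has three different behaviours. Its throughput is constant if the four sequences are independent [10]. It exists, but may be random, if only the two stations are independent. It may fail to exist if the inputs are only jointly stationary and mixing.

### 5.2. A blocking time that is not integrable

In the next example, all input sequences are mutually independent.

**Proposition 5.2.** *There are independent, stationary and mixing equitable routings for $\mathcal J$ such that, with all service times equal to $1$, the following hold for $a=\mathrm{move}_1$.*

1. *The limit of $X_a(n)/n$ takes two values, each with positive probability.*
2. *$E\,X_a(n)=\infty$ for every $n\ge1$.*
3. *If station 2 is blocked, the time needed to reach the blocking marking has infinite mean.*

*Proof.* Let $H_+$ and $H_-$ now be the distribution functions of two different laws with support $\{1,2,\dots\}$, finite means and infinite variances. Let the run lengths be independent, with these two laws in alternation. The type and the residual length of the current run form an irreducible, aperiodic and positive recurrent Markov chain. Its stationary version is mixing. Set $r_n=1$ when the residual length is $1$, and let $r'$ be an independent copy.

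Define $\alpha$ and $\kappa>0$ from these laws by (3). By (1), $X_a(n)/n$ tends to $\alpha-\kappa$ if the two stations start with runs of the same type, and to $\alpha+\kappa$ otherwise.

The stationary probability of a residual length $j$ is proportional to $2-H_+(j-1)-H_-(j-1)$. Since the variances are infinite, $E\,G_0=\infty$. Now $X_a(n)\ge G_0$, and $G_0$ is the time station 1 needs to empty when station 2 is blocked. ∎

This does not contradict the integrability expected in [10, Section 5.4], where stationarity is assumed for the cycles. Under the measure $h\,dP$ of Lemma 4.2, the cycles are indeed stationary and their work is integrable. The example shows that these two properties need not hold together under the original law.

Finally, Theorem 3.1 comes with no rate of mixing. We do not know whether throughputs exist in every live and bounded FCN with equitable routings and integrable firing times when the vectors $(\omega_c(n))_{c\in\mathcal C}$ are i.i.d. in $n$ but have dependent coordinates.
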